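# A Derivative-Free Smoothing Method of Optimal Order for Second-Order Cone Complementarity Problems under a Restricted Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a method for second-order cone complementarity problems that uses only values of the defining function $F$. It converges globally if the Fischer-Burmeister merit function is level-bounded and the smoothed Jacobians are nonsingular. Suppose also that the Jacobian of $F$ is locally Lipschitzian and that an error bound holds along the active manifold of one accumulation point. This condition allows degenerate and nonisolated solutions. Then the method eventually needs one value of $F$ and no factorization per step. It converges Q-superlinearly, with R-order at least the positive root of $\tau^{q+1}=\tau^q+1$, where $q$ is the number of components of $F$. No deterministic method that queries values or directional derivatives of $F$ can guarantee a higher order per query on this class.

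## 1. Introduction

We study the second-order cone complementarity problem (SOCCP) of finding $v=(x,y,p)\in\mathbf R^n\times\mathbf R^n\times\mathbf R^\ell$ with

$$x\in\mathcal K,\qquad y\in\mathcal K,\qquad \langle x,y\rangle=0,\qquad F(x,y,p)=0. \tag{1}$$

Here $N:=2n+\ell$, $q:=n+\ell$, and $F:\mathbf R^N\to\mathbf R^q$ is continuously differentiable. The cone is $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_m}$, where $\mathcal K^{n_i}=\{(z_1,z_2)\in\mathbf R\times\mathbf R^{n_i-1}\mid z_1\ge\|z_2\|\}$. Mixed complementarity problems and the optimality conditions of second-order cone programs have this form.

Smoothing functions for the SOCCP were developed by Fukushima et al. [2], and Hayashi et al. [3] obtained a quadratically convergent method for monotone problems. Narushima et al. [1] treated the general form (1) with the Fischer-Burmeister (FB) function. They assumed a nonempty bounded solution set, a level-bounded merit function, and nonsingular smoothed Jacobians. Their Theorem 28 gives Q-quadratic convergence if, in addition, $F'$ is locally Lipschitzian and all accumulation points of the Newton matrices are nonsingular.

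Nonsingularity has been relaxed in several settings. Liu and Liu [4] used an error bound and a Lipschitzian Jacobian in a Levenberg-Marquardt method. Charisopoulos and Davis [5] treated semismooth equations under an error bound and a uniform semismoothness condition. Daryina et al. [6] and Feng et al. [7] exploited the active structure of mixed complementarity problems and semidefinite programs, and Karapetyants et al. [8] treated analytic systems of corank one. All these methods use derivatives. Quasi-Newton methods that converge superlinearly under nonsingularity assumptions were given by Sun and Han [9] for a class of nonsmooth equations and by Tang and Zhou [10] for the SOCCP.

We ask how fast (1) can be solved for a given amount of information. A *query* is one value $F(v)$ or one product $F'(v)s$. An iteration of [1] that forms the Jacobian by columns takes $N+1$ queries, and $O(N^3)$ operations for dense data. The resulting order per query is $2^{1/(N+1)}$. Let $\tau_r>1$ be the root of

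$$\tau^{r+1}=\tau^r+1 .$$

It decreases with $r$, and $\log\tau_r\sim(\log r)/r$. For locally Lipschitzian $F'$, and under the level-boundedness and smoothed nonsingularity assumptions of [1], we improve on that paper in three respects.

(i) The hypothesis at the solution is weakened to a *restricted error bound* at one accumulation point. It holds if a single limit of the smoothed Jacobians is nonsingular. It also follows from the usual error bound at an isolated or nondegenerate solution.

(ii) No derivative is used, and eventually a step costs one value of $F$ and $O(N^2)$ operations. Unless the method stops at a solution, the errors satisfy
$$e_{k+1}=o(e_k),\qquad e_{k+N+1}=o(e_k^{\,n+1}),\qquad e_k\le\exp(-c\tau_q^{\,k})$$
for some $c>0$ and large $k$. Thus the work of one Newton iteration yields Q-order at least $n+1$ in place of $2$.

(iii) The order $\tau_q$ per query is optimal among deterministic methods, for every $\mathcal K$ and $\ell$.

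We know of no earlier determination of this order for the SOCCP, but several ingredients have precedents. For smooth nonsingular systems of $r$ equations, the sequential secant method has order $\tau_r$ if its steps remain uniformly linearly independent [11]. Stabilized versions appear in [12, 13], and efficiencies of size $(\log r)/r$ in [14]. We use a weighted least-squares update of the kind proposed in [15, 16], and need no independence assumption. Its analysis borrows a determinant argument from regression theory [17]. The reduction to a smooth system follows the idea of [6, 7]. The lower bound is in the spirit of [18]; see [19] for related results on multivariate secant information.

Section 2 collects known facts, and Section 3 studies the restricted error bound. Section 4 contains the algorithm and its analysis. Section 5 proves the lower bound.

We write $\mathcal S$ for the solution set of (1), $G'$ for the Jacobian of a map $G$, and $x^i$ for the $i$th block of $x$. Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. The *difference Jacobian* with increment $h$ is the matrix of forward difference quotients along the coordinate directions. Arithmetic is exact, and a square root counts as one operation.

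## 2. Some Preliminaries

For a block $z=(z_1,z_2)$, put

$$L_z:=\begin{bmatrix}z_1&z_2^\top\\ z_2&z_1I\end{bmatrix},\qquad \lambda_1(z):=z_1-\|z_2\|,\qquad\lambda_2(z):=z_1+\|z_2\|.$$

If $z_2\neq0$ and $\omega=z_2/\|z_2\|$, then

$$z=\tfrac12\lambda_1(z)(1,-\omega)+\tfrac12\lambda_2(z)(1,\omega).$$

The projection $[z]_+$ onto the cone replaces the spectral values $\lambda_1,\lambda_2$ by their positive parts. A pair $(x,y)$ is *complementary*, that is, it satisfies the first three conditions of (1), exactly when $x=[x-y]_+$ and $y=[y-x]_+$.

Let $z^2:=L_zz$ and $\mathbf e:=(1,0)$. With the square root taken in the cone, define

$$\mu^i:=\big((x^i)^2+(y^i)^2+2t^2\mathbf e\big)^{1/2},\qquad \phi_t^i(x,y):=x^i+y^i-\mu^i .$$

Put $H_t(v):=(\phi_t(x,y),F(v))$ and $H_{\rm FB}:=H_0$. We use the following known facts.

**Property 1.**

(a) $H_{\rm FB}$ is locally Lipschitzian, $\phi_0$ vanishes exactly at complementary pairs, and $\|H_t(v)-H_{\rm FB}(v)\|\le\sqrt{2m}\,|t|$ [1, Section 3].

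(b) Wherever $\mu^i\in\operatorname{int}\mathcal K^{n_i}$, and in particular for $t>0$, the function $\phi^i_t$ is continuously differentiable in $(t,x,y)$. Its partial Jacobians in $x^i$ and $y^i$ are $I-L_{\mu^i}^{-1}L_{x^i}$ and $I-L_{\mu^i}^{-1}L_{y^i}$. For $t>0$ we have $L_{\mu^i}^2\succeq L_{x^i}^2+L_{y^i}^2$ [2], so $L_{\mu^i}^{-1}L_{x^i}$ and $L_{\mu^i}^{-1}L_{y^i}$ have norm at most one.

(c) $(2-\sqrt2)\|x-[x-y]_+\|\le\|\phi_0(x,y)\|$ [20].

(d) Suppose that $\partial F/\partial p$ has full column rank at $v$, and that $\langle\dot x,\dot y\rangle>0$ whenever $F'(v)(\dot x,\dot y,\dot p)=0$ and $(\dot x,\dot y)\ne0$. Then $H_t'(v)$ is nonsingular for $t>0$ [1, Proposition 10].

## 3. Active Manifold and Restricted Error Bound

In Section 3.1 we parametrize the complementary pairs with a given sign pattern. In Section 3.2 we introduce our local hypothesis and use it to discard redundant equations.

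### 3.1. Sign Patterns and Coordinates

Let $w=(x,y,p)$, $z=x-y$, and $\theta\geq0$. The *$\theta$-pattern* of $w$ assigns to each spectral value of each $z^i$ its sign if its modulus exceeds $\theta$, and $0$ otherwise. Let $\Theta(w)$ consist of $0$ and these moduli. It has at most $2m+1$ elements.

The possible block patterns correspond to the following forms.

| Pattern | Form of the pair | Coordinates |
|---|---|---|
| $(+,+)$ | $(a,0)$ | $a$ |
| $(-,-)$ | $(0,-a)$ | $a$ |
| $(0,0)$ | $(0,0)$ | none |
| $(0,+)$ | $(\alpha(1,\omega),\,0)$ | $\alpha,\zeta$ |
| $(-,0)$ | $(0,\,\beta(1,-\omega))$ | $\beta,\zeta$ |
| $(-,+)$ | $(\alpha(1,\omega),\,\beta(1,-\omega))$ | $\alpha,\beta,\zeta$ |

The coordinates of $w$ are $a=z^i$, $\alpha=\lambda_2(z^i)/2$, $\beta=-\lambda_1(z^i)/2$, and a vector $\zeta$ defined as follows. In the last three rows $z^i_2\neq0$. Select an entry of $z_2^i$ of largest modulus and divide $z_2^i$ by that modulus. The selected entry becomes $\pm1$, and the other entries form $\zeta\in\mathbf R^{n_i-2}$. Conversely, any $\zeta$ gives a unit vector $\omega$ by reinserting this entry $\pm1$ and normalizing.

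We append $p$ to the coordinates. In this way $(w,\theta)$ determines a coordinate vector $u^0\in\mathbf R^d$ with $d\le q$, and a map $\psi:\mathbf R^d\to\mathbf R^N$ given by the middle column. Each $\psi$ is smooth on all of $\mathbf R^d$, and only finitely many maps $\psi$ occur.

The *active manifold* $\mathcal M$ of $v^*\in\mathcal S$ is the set of points $(x,y,p)$ that have the $0$-pattern of $v^*$ and for which $(x,y)$ is complementary. On $\mathcal M$ we have $\|H_{\rm FB}\|=\|F\|$.

**Lemma 1.** *If $w$ is close to $v^*\in\mathcal S$, then for some $\theta\in\Theta(w)$ its $\theta$-pattern is the $0$-pattern of $v^*$. The corresponding $\psi$ maps a neighborhood of a point $u^*$ onto a neighborhood of $v^*=\psi(u^*)$ in $\mathcal M$, and has a smooth left inverse there. Moreover, $\|u^0-u^*\|=O(\|w-v^*\|)$.*

*Proof.* Let $\theta$ be the largest modulus at $w$ of the spectral values that vanish at $v^*$, or $0$ if there are none. Continuity gives the first claim.

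For $w$ close to $v^*$, each selected entry is nonzero at $v^*$ and has the same sign there. With the selections fixed, the coordinate formulas therefore define a smooth map $\chi$ near $v^*$, and $u^0=\chi(w)$. Put $u^*=\chi(v^*)$. The conditions $\pm a\in\operatorname{int}\mathcal K^{n_i}$, $\alpha>0$ and $\beta>0$ are open. Hence the spectral factorization gives $\psi(u)\in\mathcal M$ and $\chi(\psi(u))=u$ for $u$ near $u^*$. It also gives $\psi(\chi(v))=v$ for $v\in\mathcal M$ near $v^*$. □

### 3.2. Restricted Error Bound and Its Properties

**Definition 2.** The *restricted error bound* holds at $v^*\in\mathcal S$ if, for some $C>0$,
$$\operatorname{dist}(v,\mathcal S\cap\mathcal M)\le C\|F(v)\|\qquad\text{for all }v\in\mathcal M\text{ near }v^*.$$

Take $\psi$ as in Lemma 1, and put $G:=F\circ\psi$ and $Z:=G^{-1}(0)$. After a change of constant, the condition is equivalent to

$$\operatorname{dist}(u,Z)\le C\|G(u)\|\qquad\text{for all }u\text{ near }u^*. \tag{2}$$

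**Proposition 3.** *Each of the following implies the restricted error bound at $v^*\in\mathcal S$.*

(a) *Along some sequence $(t,v)\to(0,v^*)$ with $t>0$, the matrices $H_t'(v)$ have a nonsingular limit.*

(b) *$\operatorname{dist}(v,\mathcal S)=O(\|H_{\rm FB}(v)\|)$ near $v^*$, and $v^*$ is isolated in $\mathcal S$ or nondegenerate, meaning $x^*+y^*\in\operatorname{int}\mathcal K$.*

(c) *$F$ is affine and all $n_i\le2$.*

*Proof.* (a) Let $\Phi$ be the limit of $\phi_t'$, and let $(\dot x,\dot y,\dot p)$ lie in the range of $\psi'(u^*)$. We show block by block that $\Phi(\dot x,\dot y)=0$, omitting the block index.

If the pattern contains no zero, then $\mu=x^*+y^*$ is interior at the limit. Thus $\Phi$ is the Jacobian of $\phi_0$, which vanishes on $\mathcal M$, and the claim follows. For the pattern $(0,0)$ we have $\dot x=\dot y=0$.

For the pattern $(0,+)$ we have $x^*=\alpha(1,\omega)$ and $y^*=\dot y=0$. Moreover, $\dot x$ is orthogonal to $(1,-\omega)$, which spans $\ker L_{x^*}$. Let $A=\lim L_\mu^{-1}L_x$. Since $\mu\to x^*$, we have $L_{x^*}A=L_{x^*}$. Hence $A\dot x-\dot x$ lies in $\ker L_{x^*}$, and
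$$\|A\dot x\|^2=\|\dot x\|^2+\|A\dot x-\dot x\|^2 .$$
Property 1(b) gives $\|A\|\le1$, so $\Phi(\dot x,0)=\dot x-A\dot x=0$. The pattern $(-,0)$ is symmetric.

Since the limit of $H_t'$ is nonsingular, $F'(v^*)$ is injective on the range of $\psi'(u^*)$. Thus $G'(u^*)$ is injective, and (2) follows.

(b) In both cases all solutions near $v^*$ belong to $\mathcal M$, where $\|H_{\rm FB}\|=\|F\|$.

(c) Here $\psi$ is linear. Thus $G$ is affine and satisfies (2). □

*Remark 4.* In general, neither the restricted nor the usual error bound implies the other. Take $n=1$ and $v^*=0$. For $F=x^2-y$, only the restricted bound holds. For $F=(y,x-p^2)$, only the usual bound holds.

The constant rank property in the next proof is known [21]. We include the short argument.

**Lemma 5.** *Let $G'$ be locally Lipschitzian, let (2) hold, and put $r=\operatorname{rank}G'(u^*)$. If $\mathcal I$ indexes $r$ independent rows of $G'(u^*)$, then $\|G(u)\|\le C_1\|G_{\mathcal I}(u)\|$ near $u^*$ for some $C_1$. If $r=0$, then $G$ vanishes near $u^*$.*

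*Proof.* Let $z\in Z$ be near $u^*$, and let $s$ be a unit vector in the range of $G'(z)^\top$. Let $z_h$ be a point of $Z$ nearest to $z+hs$. Then $\|z_h-z\|\le2h$, so $G'(z)(z_h-z)=O(h^2)$, and therefore $\langle s,z_h-z\rangle=O(h^2)$. It follows that
$$h-O(h^2)\le\|z+hs-z_h\|\le Ch\|G'(z)s\|+O(h^2).$$
Thus all nonzero singular values of $G'(z)$ are at least $1/C$. By continuity, $G'(z)$ has rank $r$ for $z\in Z$ near $u^*$. Hence $G'(z)=T(z)G_{\mathcal I}'(z)$ with $T(z)$ bounded.

Now let $z\in Z$ be nearest to $u$. Expanding $G$ and $G_{\mathcal I}$ at $z$ and using (2), we obtain
$$G(u)=T(z)G_{\mathcal I}(u)+O(\|u-z\|^2)=T(z)G_{\mathcal I}(u)+O(\|G(u)\|^2).$$
For $u$ near $u^*$, the last term has norm at most $\|G(u)\|/2$. This proves both claims. □

## 4. Smoothing Secant Method and Its Convergence Properties

### 4.1. Algorithm

The method alternates smoothing steps with trial runs of a secant iteration.

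A run receives $\psi$, $u^0$, index sets $\mathcal I,\mathcal J$ of size $r\geq1$, an $r\times r$ matrix $B_0$, and an integer $\nu\ge1$. For $\xi\in\mathbf R^r$, let $v(\xi):=\psi(u)$, where $u_{\mathcal J}=\xi$ and the other entries of $u$ are those of $u^0$. Put $g(\xi):=F_{\mathcal I}(v(\xi))$. We abbreviate $v^{(k)}=v(\xi_k)$ and $g_k=g(\xi_k)$.

**Procedure 6 (secant run).**

*Step 0.* Set $\xi_0:=u^0_{\mathcal J}$, $W_0:=I$, and $k:=0$.

*Step 1.* If $H_{\rm FB}(v^{(k)})=0$, stop the whole algorithm. If $B_k$ is singular, abandon the run. Otherwise set $s_k:=-B_k^{-1}g_k$.

*Step 2.* Abandon the run unless
$$\nu^{-1}\|H_{\rm FB}(v^{(k)})\|\le\|s_k\|\le\nu\|g_k\|\quad\text{and, if }k\geq 1,\quad\|s_k\|\le\tfrac12\|s_{k-1}\|. \tag{3}$$

*Step 3.* Set $\xi_{k+1}:=\xi_k+s_k$ and
$$\sigma_k:=(k+\nu)\|s_k\|^2,\qquad\gamma_k:=\sigma_k^2+s_k^\top W_ks_k,$$
$$B_{k+1}:=B_k+\frac{g_{k+1}(W_ks_k)^\top}{\gamma_k},\qquad W_{k+1}:=W_k-\frac{W_ks_k(W_ks_k)^\top}{\gamma_k}.$$
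Increase $k$ by one and return to Step 1.

The Sherman-Morrison formula updates $B_k^{-1}$ and detects singularity. After initialization, a step therefore takes one value of $F$ and $O(r^2+N)$ operations.

**Algorithm 7.**

*Step 0.* Choose $w^{(0)}\in\mathbf R^N$ and set $j:=1$.

*Step 1.* Set $t:=2^{-j}$ and $w:=w^{(j-1)}$. While $\|H_t(w)\|>t$, find the largest $h\in\{1,\frac12,\frac14,\dots\}$ such that the difference Jacobian $D_h$ of $H_t$ at $w$ with increment $h$ is nonsingular and
$$\|H_t(w-hD_h^{-1}H_t(w))\|\le(1-h/2)\|H_t(w)\|, \tag{4}$$
and replace $w$ by $w-hD_h^{-1}H_t(w)$. On exit, set $w^{(j)}:=w$.

*Step 2.* For each $\theta\in\Theta(w^{(j)})$, do the following.

*Step 2.1.* Form $\psi$ and $u^0$ from $(w^{(j)},\theta)$. Stop if $H_{\rm FB}(\psi(u^0))=0$.

*Step 2.2.* Form the difference Jacobian $D$ of $F\circ\psi$ at $u^0$ with increment $1/j$. Apply Gaussian elimination with complete pivoting to a copy of $D$.

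*Step 2.3.* For $r=1,\dots,\operatorname{rank}D$, let $\mathcal I,\mathcal J$ be the first $r$ pivot rows and columns. Run Procedure 6 with $B_0:=D_{\mathcal I\mathcal J}$ and $\nu:=j$.

*Step 3.* If all runs were abandoned, increase $j$ by one and return to Step 1.

Step 2 never changes $w^{(j)}$. We may thus define the *outer sequence* $\{w^{(j)}\}$ by repeating Step 1 alone. Our global assumptions are (A2) and (A3) of [1], whose labels we keep.

**Assumption 1.**

(A2) The function $\frac12\|H_{\rm FB}\|^2$ has bounded level sets.

(A3) $H_t'(v)$ is nonsingular for all $t>0$ and $v\in\mathbf R^N$.

### 4.2. Global Convergence

**Theorem 8.** *Under (A2) and (A3), the outer sequence is well defined and bounded, and its accumulation points solve (1). Every infinite run of Procedure 6 converges to a solution of (1).*

*Proof.* Fix $t>0$. By (A2) and Property 1(a), the level set of $\|H_t\|$ at the starting point of Step 1 is compact. On this set $D_h\to H_t'$ uniformly as $h\to0$, and $(H_t')^{-1}$ is bounded by (A3). Therefore
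$$H_t(w-hD_h^{-1}H_t(w))=(1-h)H_t(w)+o(h)\|H_t(w)\|$$
uniformly on this set. The increments accepted in (4) are thus bounded away from zero, and Step 1 terminates.

We have $\|H_{\rm FB}(w^{(j)})\|\le(1+\sqrt{2m})2^{-j}$, so (A2) and continuity give the first assertion. In an infinite run, (3) gives $\sum_k\|s_k\|<\infty$ and $H_{\rm FB}(v^{(k)})\to0$, which proves the second. □

### 4.3. Local Q-Superlinear Convergence and Its Order

Throughout this subsection, $F'$ is locally Lipschitzian, and hence so is $g'$. By (3), $s_k\ne0$ whenever Step 3 of Procedure 6 is reached. The Sherman-Morrison formula gives

$$P_k:=W_k^{-1}=I+\sum_{i<k}\frac{s_is_i^\top}{\sigma_i^2}\succeq I. \tag{5}$$

We begin with the standard energy identity of recursive least squares.

**Lemma 9.** *For any $r\times r$ matrix $A$, put $E_k=B_k-A$, $\Delta_k=g_{k+1}-g_k-As_k$, and $V_k=\operatorname{tr}(E_kP_kE_k^\top)$. Then*
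$$V_{k+1}+\frac{\|g_{k+1}\|^2}{\gamma_k}=V_k+\frac{\|\Delta_k\|^2}{\sigma_k^2}. \tag{6}$$

*Proof.* Drop the index $k$ and write $+$ for $k+1$. From $g=-Bs$ we get $g_+=\Delta-Es$. The update gives $E_+s=\Delta-\sigma^2g_+/\gamma$. Hence
$$\operatorname{tr}(E_+PE_+^\top)=V+\frac{2\langle Es,g_+\rangle}{\gamma}+\frac{(\gamma-\sigma^2)\|g_+\|^2}{\gamma^2},$$
$$\frac{\|E_+s\|^2}{\sigma^2}=\frac{\|\Delta\|^2}{\sigma^2}-\frac{2\langle\Delta,g_+\rangle}{\gamma}+\frac{\sigma^2\|g_+\|^2}{\gamma^2}.$$
The left sides add up to $V_{k+1}$, and (6) follows. □

If $\|\Delta_i\|\le2L\|s_i\|^2$ for all $i<k$, then (5), (6), and $\sum_{i\geq0}(i+\nu)^{-2}\le2/\nu$ yield

$$\|E_k\|_F^2+\sum_{i<k}\frac{\|g_{i+1}\|^2}{\gamma_i}\le\|E_0\|_F^2+\frac{8L^2}{\nu}. \tag{7}$$

The next lemma is the central estimate. It applies to every infinite run, whatever the directions of its steps.

**Lemma 10.** *Consider an infinite run of size $r$ with limit $\bar v$, and put $e_k=\|v^{(k)}-\bar v\|$. Then $e_{k+1}=o(e_k)$, and $e_{k+r+b}=o(e_k^{\,b})$ for each fixed integer $b\ge1$. Moreover, $e_k\le\exp(-c\tau_r^{\,k})$ for some $c>0$ and all large $k$.*

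*Proof.* Put $h_k=\|s_k\|$ and $\varepsilon_k=(k+\nu)h_k$, so that $\sigma_k=\varepsilon_kh_k$. By (3), the sequence $\{\varepsilon_k\}$ is nonincreasing and tends to zero. Also $\xi_k\to\bar\xi$, with $\|\xi_k-\bar\xi\|\le2h_k$, and $F(\bar v)=0$. Thus $e_k=O(h_k)$. Conversely, $h_k\le\nu\|F(v^{(k)})\|=O(e_k)$. It suffices to prove the claims for $h_k$.

Take $A=g'(\bar\xi)$, and let $L$ be a Lipschitz constant of $g'$ on the ball of radius $2h_0$ about $\bar\xi$. Then $\|\Delta_k\|\le2Lh_k^2$. By (3) and (7),
$$h_{k+1}\le\nu\|g_{k+1}\|=o(\sqrt{\gamma_k}). \tag{8}$$
Since $W_k\preceq I$, we have $\gamma_k\le(1+\varepsilon_k^2)h_k^2$. This proves $h_{k+1}=o(h_k)$.

Fix $k_0$ with $\varepsilon_{k_0}\le1$, and let $k\ge k_0$ and $K\ge k+r$. Put $a_i=s_i/\sigma_i$ and
$$Q_i=I+\sum_{l=k}^{i-1}a_la_l^\top\qquad(i\ge k).$$
Then $Q_i\preceq P_i$, and so
$$\frac{\gamma_i}{\sigma_i^2}=1+a_i^\top P_i^{-1}a_i\le1+a_i^\top Q_i^{-1}a_i=\frac{\det Q_{i+1}}{\det Q_i}.$$
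By (8), $h_{i+1}/h_i\le C_2\varepsilon_i\sqrt{\gamma_i}/\sigma_i$ for a constant $C_2$. Multiplying these inequalities gives
$$\frac{h_K}{h_k}\le C_2^{K-k}\sqrt{\det Q_K}\prod_{i=k}^{K-1}\varepsilon_i .$$

The number $\det Q_K$ is the sum of all principal minors of the Gram matrix of $a_k,\dots,a_{K-1}$, including the empty minor. Minors of order greater than $r$ vanish. The norms $\|a_i\|=1/\varepsilon_i$ are nondecreasing and at least one, so Hadamard's inequality gives
$$\det Q_K\le2^{K-k}\prod_{i=K-r}^{K-1}\varepsilon_i^{-2}.$$
Consequently,
$$h_K\le(\sqrt2\,C_2)^{K-k}\,h_k\prod_{i=k}^{K-r-1}\varepsilon_i. \tag{9}$$

Taking $K=k+r+b$ gives $h_{k+r+b}=O((k+\nu)^bh_k^{b+1})$. This is $o(h_k^b)$, because $h_k\le2^{-k}h_0$.

For the last claim, put $S_K=\sum_{i=k_0}^K\log(1/h_i)$. Inequality (9) with $k=k_0$ gives a constant $C_3>0$ such that, for large $K$,
$$\log(1/h_K)=S_K-S_{K-1}\ge S_{K-r-1}-C_3K\log K. \tag{10}$$
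Let $T_K=S_K-2C_3K\log K$. By (10),
$$T_K-T_{K-1}-T_{K-r-1}\ge(C_3+o(1))K\log K\ge0$$
for large $K$. Moreover, $S_K$ grows at least quadratically, since $h_i\le2^{-i}h_0$. Hence $T_K>0$ eventually. Induction with $\tau_r^K=\tau_r^{K-1}+\tau_r^{K-r-1}$ now gives $T_K\ge c'\tau_r^K$ for some $c'>0$ and all large $K$. Substitution in (10) completes the proof. □

It remains to show that some run is not abandoned.

**Lemma 11.** *Let the restricted error bound hold at $v^*\in\mathcal S$. There are a neighborhood $U$ of $v^*$ and an integer $j_0$ with the following property. If Step 2 of Algorithm 7 is entered with $j\ge j_0$ and $w^{(j)}\in U$, then it stops at a solution or starts an infinite run.*

*Proof.* If a trial preceding the one considered below is not abandoned, there is nothing to prove. Take the threshold of Lemma 1. There are finitely many maps $\psi$ and index sets, so we may treat each choice separately. Put $G=F\circ\psi$ and $r=\operatorname{rank}G'(u^*)$. If $r=0$, Lemma 5 shows that Step 2.1 stops. Suppose $r\ge1$.

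As $w^{(j)}\to v^*$ and $j\to\infty$, we have $u^0\to u^*$ and $D\to G'(u^*)$. The $r$th singular value of $D$ therefore stays above some $c_0>0$. After $i<r$ elimination steps, $D$ differs from a matrix of rank $i$ by the Schur complement padded with zeros. This complement has norm at least $c_0$, so the next pivot has modulus at least $c_0/q$. The first $r$ pivots thus give $|\det D_{\mathcal I\mathcal J}|\ge(c_0/q)^r$. For $U$ small and $j_0$ large, $G'(u^*)_{\mathcal I\mathcal J}$ is therefore nonsingular.

Consider the run with these index sets. By the implicit function theorem, $g$ has a zero $\xi^\circ$ that tends to $u^*_{\mathcal J}$ as $u^0\to u^*$. Put $A=g'(\xi^\circ)$ and $\rho_k=\|\xi_k-\xi^\circ\|$. There are constants $\kappa\geq1$ and $L$, independent of $w^{(j)}$ and $j$, such that $\|A\|,\|A^{-1}\|\le\kappa$ and $g'$ is $L$-Lipschitzian on the ball of radius $\rho_0$ about $\xi^\circ$. Shrinking $U$ and increasing $j_0$, we ensure that Lemmas 1 and 5 apply on this ball and that
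$$\kappa L\rho_0\le\frac18,\qquad\|E_0\|_F^2+\frac{8L^2}{\nu}\le\frac1{(16\kappa)^2},\qquad\nu\ge2\kappa\max\{1,C_1\}.$$

We show by induction that $\|E_k\|\le1/(16\kappa)$ and $\rho_k\le\rho_0$. If this holds at $k$, then $\|B_k\|,\|B_k^{-1}\|\le2\kappa$, and
$$\|\xi_k+s_k-\xi^\circ\|\le2\kappa\big(\|E_k\|+\tfrac12L\rho_k\big)\rho_k\le\tfrac14\rho_k .$$
Hence $\frac34\rho_k\le\|s_k\|\le\frac54\rho_k$, and $\|\Delta_k\|\le L\rho_k\|s_k\|\le2L\|s_k\|^2$. Inequality (7) now gives the bound on $E_{k+1}$.

These estimates yield $\|s_k\|\le\frac5{12}\|s_{k-1}\|$ for $k\ge1$, and $\|s_k\|\le2\kappa\|g_k\|$. Since $v^{(k)}\in\mathcal M$, Lemma 5 also gives
$$\|H_{\rm FB}(v^{(k)})\|=\|F(v^{(k)})\|\le C_1\|g_k\|\le2\kappa C_1\|s_k\|.$$
Thus (3) always holds, and the run is never abandoned. □

We can now state the main result.

**Theorem 12.** *Suppose that (A2) and (A3) hold, that $F'$ is locally Lipschitzian, and that the restricted error bound holds at some accumulation point of the outer sequence. Then Algorithm 7 either stops at a solution or, after finitely many operations, enters an infinite run converging to a solution $\bar v$. In the latter case, with $e_k=\|v^{(k)}-\bar v\|$, the following hold.*

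(a) *Each step after initialization uses one value of $F$ and $O(N^2)$ operations, with no derivative and no factorization.*

(b) *$e_{k+1}=o(e_k)$, and $e_{k+q+b}=o(e_k^{\,b})$ for each integer $b\ge1$. In particular, $e_{k+N+1}=o(e_k^{\,n+1})$.*

(c) *$e_k\le\exp(-c\tau_q^{\,k})$ for some $c>0$ and all large $k$. As $\epsilon\to0$, accuracy $\epsilon$ is reached with at most*
$$\frac{\log\log(1/\epsilon)}{\log\tau_q}+O(1)$$
*values of $F$ in total. The additive constant depends on the problem and the starting point.*

*Proof.* Infinitely many $j\geq j_0$ satisfy $w^{(j)}\in U$. By Theorem 8 and Lemma 11, the algorithm therefore stops at a solution or enters an infinite run of some size $r\le q$. Part (a) was observed after Procedure 6. Parts (b) and (c) follow from Lemma 10, because $e_k$ eventually decreases, $\tau_r\ge\tau_q$, and $N+1=q+(n+1)$. □

*Remark 13.* Lemmas 10 and 11 do not depend on how the outer sequence is produced. One may use the outer iterates of [1, Algorithm 13]. The hypotheses of the quadratic part of [1, Theorem 28] then imply those of Theorem 12, by Proposition 3(a).

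If Jacobians are cheap, one may also take $B_k=g'(\xi_k)$. Lemma 11 remains valid because $\|E_k\|\le L\rho_k$. In an infinite run, $\|s_{k+1}\|\le\nu\|g_{k+1}\|=O(\|s_k\|^2)$. Hence one-step Q-quadratic convergence also holds under the restricted error bound.

## 5. Optimality of the Order

Consider any deterministic method that learns about $F$ only through queries. Each query, and the approximation $\hat v^{(k)}$ returned after $k$ queries, may depend arbitrarily on the answers already received. A method that stops is regarded as repeating its last query and approximation.

**Theorem 14.** *Fix $\mathcal K$, $\ell$, and such a method. There is a function $F$ with Lipschitzian Jacobian for which (A2) and (A3) hold, (1) has a unique solution $v^*$, this solution is nondegenerate, and $H_{\rm FB}'(v^*)$ is nonsingular, but*
$$\|\hat v^{(k)}-v^*\|\ge\exp(-C\tau_q^{\,k})$$
*for some $C>0$ and all $k\ge0$.*

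*Proof.* We take $F(x,y,p)=f(u)-(y,0)$, where $u=(x,p)\in\mathbf R^q$. The $k$th query then amounts to a value or a directional derivative of $f$ at a point $u_k$. We say that it *annihilates* a scalar function if the corresponding value or derivative of that function is zero. Let $\hat u_k$ be the $(x,p)$ part of $\hat v^{(k)}$.

Set $\delta_k=1/2$ for $k\le0$, and
$$\delta_{k+1}=c\,2^{-k}\delta_k\delta_{k-q}\qquad(k\geq0).$$
For $c>0$ small enough, depending only on $q$, we have
$$12\sum_{i>k}\delta_i\le\delta_k,\qquad12\delta_{k+1}\le2^{-q-1}\delta_{k-q}\qquad(k\geq0). \tag{11}$$

*Construction.* Let $f_0(u)=u-z_0$, where $z_0=(x_0,0)$ and the closed unit ball about $x_0$ lies in $\operatorname{int}\mathcal K$. We construct smooth maps $f_k$ with zeros $z_k$ and with $\|f_k'-I\|\le1/2$. Query $k$ is answered by $f_k$, and all later maps will give the same answer.

Affine functions on $\mathbf R^q$ form a space of dimension $q+1$. Hence there is a nonzero affine function $l_k$ annihilated by all queries with index in $(k-q,k]$. Normalize it so that $\|\nabla l_k\|=1$ or $l_k\equiv1$, and take $l_0\equiv1$. For $k\ge1$ we maintain
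$$\|z_k-z_{k-1}\|\le12\delta_k,\qquad\min\{\|z_k-u_k\|,\ \|z_k-\hat u_{k-1}\|,\ |l_k(z_k)|\}\ge2\delta_k. \tag{12}$$

Suppose that $f_k$ has been constructed. The first $k$ answers determine $\hat u_k$, query $k+1$, and hence $l_{k+1}$. Let $s=\nabla l_{k+1}$, or any unit vector if $l_{k+1}$ is constant. Consider the four points $z_k+4i\delta_{k+1}s$, $i=0,1,2,3$. Each of the three lower bounds in (12), at index $k+1$, excludes at most one of them. Choose a remaining point as $z_{k+1}$.

By (11) and (12), $\|z_k-u_i\|\ge\delta_i\geq\delta_{k-q}$ for $1\le i\le k-q$. Among the $q+1$ radii $R=2^{-i}\delta_{k-q}$, $0\le i\le q$, choose one for which the annulus $R/2<\|u-z_k\|<R$ contains no $u_i$ with $k-q<i\le k$. Fix a smooth function $\vartheta$ that equals $1$ for $\|u\|\le1/2$ and $0$ for $\|u\|\ge1$. Put
$$\varphi(u)=l_k(u)\,\vartheta\Big(\frac{u-z_k}{R}\Big),\qquad f_{k+1}(u)=f_k(u)-\frac{\varphi(u)}{\varphi(z_{k+1})}f_k(z_{k+1}).$$

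The gradient of the cutoff factor vanishes at $u_1,\dots,u_k$, and the factor itself vanishes at $u_i$ for $i\le k-q$. Thus the first $k$ queries annihilate $\varphi$, and their answers are preserved.

Let $\Lambda=|l_k(z_k)|\ge2\delta_k$. By (11), $\|z_{k+1}-z_k\|\le\min\{R/2,\delta_k\}$. Hence $|\varphi(z_{k+1})|\ge\Lambda/2$, so $f_{k+1}$ is well defined and vanishes at $z_{k+1}$. Also $\|f_k(z_{k+1})\|\le18\delta_{k+1}$. Since $R\le1$, the derivatives of $\varphi$ of orders $0,1,2$ are $O((\Lambda+R)/R^2)$. Therefore
$$\|f_{k+1}-f_k\|_{C^2}\le C_4\delta_{k+1}\Big(\frac1{R^2}+\frac1{\Lambda R}\Big)\le\frac{C_5\delta_{k+1}}{\delta_k\delta_{k-q}}=C_5c\,2^{-k},$$
where $C_4$ and $C_5$ depend only on $q$ and $\vartheta$. Taking $c\le1/(4C_5)$ keeps $\|f_{k+1}'-I\|\le1/2$ and completes the induction.

*The error bound from below.* The maps $f_k$ converge to a $C^2$ map $f$ with bounded second derivative and $\|f'-I\|\le1/2$. This map gives all the recorded answers and vanishes at $z^*=(x^*,p^*)=\lim z_k$. By (11) and (12), $x^*\in\operatorname{int}\mathcal K$ and $\|z^*-\hat u_k\|\ge\delta_{k+1}$. Finally,
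$$\log\delta_{k+1}^{-1}=\log\delta_k^{-1}+\log\delta_{k-q}^{-1}+O(k+1).$$
Dividing by $\tau_q^{k+1}$ and using $\sum_k(k+1)\tau_q^{-k}<\infty$, we obtain $\log\delta_k^{-1}=O(\tau_q^k)$. This is the asserted bound for the nondegenerate solution $v^*=(x^*,0,p^*)$.

*The assumptions.* The map $f$ is strongly monotone with modulus $1/2$. If $F'(v)(\dot x,\dot y,\dot p)=0$ and $\dot u=(\dot x,\dot p)$, then $(\dot y,0)=f'(u)\dot u$. Hence $\langle\dot x,\dot y\rangle\ge\frac12\|\dot u\|^2$, which is positive when $(\dot x,\dot y)\ne0$. Since $f'(u)$ is nonsingular, Property 1(d) gives (A3).

For any $v$, put $a=x-[x-y]_+$. The pair $(x-a,y-a)$ is complementary, so $\langle x-a-x^*,y-a\rangle\le0$. Consequently,
$$\tfrac12\|u-z^*\|^2\le\langle F(v),u-z^*\rangle+\langle y,x-x^*\rangle\le(\|F(v)\|+\|a\|)\|u-z^*\|+\|a\|\|y\|.$$
Moreover, $\|y\|\le\|F(v)\|+\frac32\|u-z^*\|$. With Property 1(c), these inequalities give $\|v-v^*\|=O(\|H_{\rm FB}(v)\|)$ on $\mathbf R^N$. This proves (A2) and uniqueness.

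At $v^*$, the partial Jacobians of $\phi_0$ in $x$ and $y$ are $0$ and $I$. Since $f'(z^*)$ is nonsingular, so is $H_{\rm FB}'(v^*)$. □

These problems satisfy the hypotheses of Theorem 12, by Proposition 3(b). Thus the count in Theorem 12(c) is optimal up to its additive constant.

## 6. Conclusion

Under (A2), (A3), local Lipschitz continuity of $F'$, and the restricted error bound, the best order per query that a deterministic method can guarantee for (1) is $\tau_{n+\ell}$. It is attained without derivatives, and eventually without factorizations, whether or not the solution is degenerate.

The result is asymptotic. We have not bounded the work before the final run or tested the method numerically. We prove no rate when $F'$ is merely continuous, so the superlinear assertion of [1] for that case is not covered. The lower bound does not address randomized methods, smoother classes of functions, or other ways of charging for information.

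## References

[1] Y. Narushima, H. Ogasawara, and S. Hayashi, "A smoothing method with appropriate parameter control based on Fischer-Burmeister function for second-order cone complementarity problems," *Abstract and Applied Analysis*, Article ID 830698, 2013.

[2] M. Fukushima, Z.-Q. Luo, and P. Tseng, "Smoothing functions for second-order-cone complementarity problems," *SIAM Journal on Optimization*, vol. 12, pp. 436–460, 2002.

[3] S. Hayashi, N. Yamashita, and M. Fukushima, "A combined smoothing and regularization method for monotone second-order cone complementarity problems," *SIAM Journal on Optimization*, vol. 15, pp. 593–615, 2005.

[4] X. Liu and S. Liu, "A smoothing Levenberg-Marquardt method for the complementarity problem over symmetric cone," *Applications of Mathematics*, vol. 67, pp. 49–64, 2022.

[5] V. Charisopoulos and D. Davis, "A superlinearly convergent subgradient method for sharp semismooth problems," arXiv:2201.04611, 2022.

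[6] A. N. Daryina, A. F. Izmailov, and M. V. Solodov, "A class of active-set Newton methods for mixed complementarity problems," *SIAM Journal on Optimization*, vol. 15, pp. 409–429, 2005.

[7] F. Feng, C. Ding, and X. Li, "A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity," *Mathematical Programming*, 2025.

[8] M. Karapetyants, V. Kolmogorov, and J. Zapata, "A superlinear arclength endgame for corank-one singular polynomial systems," arXiv:2607.06329, 2026.

[9] D. Sun and J. Han, "Newton and quasi-Newton methods for a class of nonsmooth equations and related problems," *SIAM Journal on Optimization*, vol. 7, pp. 463–480, 1997.

[10] J. Tang and J. Zhou, "A smoothing quasi-Newton method for solving general second-order cone complementarity problems," *Journal of Global Optimization*, vol. 80, pp. 415–438, 2021.

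[11] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[12] D. M. Gay and R. B. Schnabel, "Solving systems of nonlinear equations by Broyden's method with projected updates," in *Nonlinear Programming 3*, Academic Press, 1978.

[13] O. P. Burdakov, "Stable versions of the secants method for solving systems of equations," *USSR Computational Mathematics and Mathematical Physics*, vol. 23, 1983.

[14] R. P. Brent, "Some efficient algorithms for solving systems of nonlinear equations," *SIAM Journal on Numerical Analysis*, vol. 10, pp. 327–344, 1973.

[15] S. W. Thomas, *Sequential Estimation Techniques for Quasi-Newton Algorithms*, Ph.D. thesis, Cornell University, 1975.

[16] M. Bierlaire, F. Crittin, and M. Thémans, "A multi-iterate method to solve systems of nonlinear equations," *European Journal of Operational Research*, vol. 183, pp. 20–41, 2007.

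[17] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Annals of Statistics*, vol. 10, pp. 154–166, 1982.

[18] R. P. Brent, S. Winograd, and P. Wolfe, "Optimal iterative processes for root-finding," *Numerische Mathematik*, vol. 20, pp. 327–341, 1973.

[19] J. Jankowska, "Theory of multivariate secant methods," *SIAM Journal on Numerical Analysis*, vol. 16, pp. 547–562, 1979.

[20] S. Bi, S. Pan, and J.-S. Chen, "The same growth of FB and NR symmetric cone complementarity functions," *Optimization Letters*, vol. 6, pp. 153–162, 2012.

[21] R. Behling and A. Iusem, "The effect of calmness on the solution set of systems of nonlinear equations," *Mathematical Programming*, vol. 137, pp. 155–165, 2013.
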